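# The Optimal Run-Length of Bayesian Sequential Joint Detection and Estimation up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many conditionally independent and identically distributed samples are needed, on average, to test $M$ composite hypotheses and estimate a parameter under constraints on the error probabilities and mean-squared errors. The answer is exact up to constant factors in the run-length and in the error levels. It is non-asymptotic and holds for every prior with finite second moments, so the hypotheses may touch, be nested or overlap. The untruncated sequential problem is reduced to a static problem that involves only the prior and pairwise divergences. The lower bound holds in every dominated model, with constants depending only on $M$. The upper bound contains a model constant $D$, which is at most $d+4$ for Gaussian shift models in dimension $d$ and for alphabets of size $d$. For Gaussian shift models, the optimal cost is given by backward induction on the dyadic tree of the signal space, up to a factor depending only on $d$. As an application, we find the order of the optimal run-length for every finite family of distinct signal subspaces with Gaussian priors.

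**Keywords:** Joint detection and estimation; Multiple hypotheses; Sample complexity; Sequential analysis

**Subject Classifications:** 62L10; 62L12; 62L15; 62C10.

## 1. Introduction

A receiver often has to identify a signal and measure it from the same data. A radar detects a target and estimates its amplitude. A communication system decodes a symbol and estimates the channel. The joint treatment of such tasks began with Middleton and Esposito (1968). When samples arrive one at a time, the basic design question is how many of them a given accuracy requires.

In these applications the hypotheses are rarely separated. A target may be arbitrarily weak, and all symbols look alike in a deep fade. The run-length then depends on how the prior distributes its mass near the places where the hypotheses meet. This work describes that dependence in general.

### 1.1. State of the Art

Yılmaz et al. (2016) studied sequential joint detection and estimation under a constraint on a combined cost. Reinhard et al. (2018, 2020) minimized the expected run-length under individual error constraints. They characterized the optimal policy by a Bellman equation and computed it on a grid for a sufficient statistic. Reinhard et al. (2021) adapted the asymptotic stopping rule of Bickel and Yahav (1967). Their analysis rests on exponential convergence of the posterior probabilities, which is not available for nested hypotheses. Reinhard and Zoubir (2026) survey the area.

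Sharp asymptotic results are known for testing separated hypotheses (Kiefer and Sacks, 1963; Lorden, 1977) and for regular estimation problems (Woodroofe, 1981). Chernoff (1961) and Lai (1988) treated adjacent hypotheses in one-parameter families under regular priors.

A second line of work constrains the error uniformly in the parameter. Farrell (1964) and Robbins and Siegmund (1974) found the iterated-logarithm cost of approaching the null hypothesis. Recent results for general models are due to Agrawal et al. (2025) and Degenne and Serré (2026). Prior-averaged constraints pose a further problem, because the policy may choose on which parameters to spend its error budget.

The closest non-asymptotic characterization is that of Pensia et al. (2024), which concerns two simple hypotheses and a fixed sample size. To our knowledge, no characterization that is uniform in the prior has been given for sequential composite testing or for the joint problem.

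### 1.2. Contributions and Outline

The setting is that of conditionally independent and identically distributed (iid) observations and priors with finite second moments. It is described in Section 2.

Section 3 reduces the untruncated problem to a static one, up to constant factors in the run-length and the error levels (Theorem 3.3). The constants depend only on $M$ and on a number $D$ defined by a fixed-sample estimation problem. This number is bounded by an absolute constant in both examples of Reinhard et al. (2020).

Section 4 replaces the Bellman equation by a recursion on a deterministic tree. This is done for Gaussian shift models, also under truncation, and without truncation for models with comparable divergences and finite $D$. Section 5 returns to the constrained problem.

Section 6 gives two closed forms. One is for detecting a weak signal with an arbitrary prior. The other is for linear Gaussian models, where the detection cost can be polynomial, squared-logarithmic or logarithmic in the inverse error probability.

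Several tools are borrowed. Chernoff divergences whose order is matched to the error level appear in Pensia et al. (2024). Splitting an error event by the size of the stopping time goes back to Farrell (1964) and Chen and Li (2015). An entropy over scales occurs in Chen et al. (2017). The multivariate median is that of Hsu and Sabato (2016), and the tree recursion has the form of optimal pruning (Breiman et al., 1984). All proofs are in the appendices.

## 2. Problem Formulation

There are $M\ge2$ hypotheses $\mathrm H_1,\dots,\mathrm H_M$ with probabilities $p(\mathrm H_m)>0$. Under $\mathrm H_m$, a parameter $\theta$ in a Borel subset of $\mathbb R^{d_m}$ has prior $\pi_m$. We call $\omega=(m,\theta)$ the *state*. The set of states is $\Omega$, and the prior of the state is $\pi$.

### 2.1. Assumptions and Notation

**A1** Given $\omega$, the observations are iid with distribution $P_\omega$ on a standard Borel space. These distributions have jointly measurable densities with respect to a $\sigma$-finite measure.

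**A2** $\mathsf E[\|\theta\|^2\mid \mathrm H_m]<\infty$ for every $m$.

Different states may have the same distribution. We also write $P_\omega$ and $\mathsf E_\omega$ for probability and expectation over the whole sequence. The Kullback–Leibler divergence is $\mathrm{KL}$. In the proofs, the positive constants $c$ and $C$ may change from line to line.

### 2.2. Performance Measures

A *policy* consists of a stopping time $\tau\ge1$ and a terminal action $A=(\delta,\hat\theta)$, where $\delta\in\{1,\dots,M\}$ and $\hat\theta\in\mathbb R^{d_\delta}$. Randomization is allowed. Events concerning $A$ are understood to include $\{\tau<\infty\}$. Following Reinhard et al. (2020), the errors are

$$
\alpha^m=P(\delta\ne m\mid \mathrm H_m),\qquad
\beta^m=\mathsf E\big[\mathbf 1_{\{\delta=m\}}\|\hat\theta-\theta\|^2\mid \mathrm H_m\big].
$$

### 2.3. Formulation as an Optimization Problem

For positive error levels, the optimal run-length is

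$$
T(\bar\alpha,\bar\beta)=\inf\{\mathsf E[\tau]:\ \alpha^m\le\bar\alpha^m,\ \beta^m\le\bar\beta^m\text{ for all }m\}. \tag{2.1}
$$

For cost coefficients $\lambda_m,\mu_m\ge0$, the optimal cost is

$$
V(\lambda,\mu)=\inf\Big\{\mathsf E[\tau]+\sum_m p(\mathrm H_m)(\lambda_m\alpha^m+\mu_m\beta^m)\Big\}. \tag{2.2}
$$

We write $V_N$ for the same infimum over policies with $\tau\le N$.

## 3. Reduction to a Static Problem

For distributions $P,Q$ with densities $p,q$, and for $s\ge2$, let

$$
B_s(P,Q)=-\log\int p^{1-1/s}q^{1/s}.
$$

Thus $B_2$ is the Bhattacharyya distance. For $t\ge1$, define the *evidence*

$$
\psi_t(P,Q)=\sup\{s\ge2:\ tB_s(P,Q)\ge1\},
$$

where an empty supremum is zero. It measures how strongly $t$ typical samples from $P$ speak against $Q$.

**Lemma 3.1.** *The evidence takes values in $\{0\}\cup[2,\infty]$ and has the following properties.*

1. *$\psi_{ct}\ge c\,\psi_t$ for $c\ge1$.*
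2. *$2tB_2-2\le\psi_t\le t\,\mathrm{KL}(P\|Q)$. If $tB_2\ge1$, then $\psi_t\ge2tB_2$.*
3. *If $B_2(P',P)<1/(64t)$, then $\psi_{64t}(P',Q)\ge\psi_t(P,Q)$ for every $Q$.*

The proof is in Appendix A. For Gaussian distributions with identity covariance and means $\eta,\eta'$, part 2 gives

$$
\tfrac t4\|\eta-\eta'\|^2-2\ \le\ \psi_t\ \le\ \tfrac t2\|\eta-\eta'\|^2. \tag{3.1}
$$

A *plan* is a Borel assignment, to every state, of a level $n(\omega)\in\{1,2,4,\dots\}\cup\{\infty\}$ and an action $a(\omega)=(\tilde\delta(\omega),\tilde\theta(\omega))$. No data enter a plan. Instead, each action leaks to those states that cannot be excluded at its level. For a set $S$ of actions, the *leakage* to $\omega$ is

$$
\mathcal L(\omega,S)=\min\Big\{1,\ \sum_{t=1,2,4,\dots}\ \sup_{\omega':\ n(\omega')=t,\ a(\omega')\in S}e^{-\psi_t(P_{\omega'},P_\omega)}\Big\}. \tag{3.2}
$$

In particular, $\mathcal L(\omega,S)=1$ if $n(\omega)<\infty$ and $a(\omega)\in S$. The errors of a plan are

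$$
\tilde\alpha^m=\int\mathcal L(\omega,\{\delta\ne m\})\,\mathrm d\pi_m,\qquad
\tilde\beta^m=\int\!\!\int_0^\infty\mathcal L\big(\omega,\{\delta=m,\ \|\hat\theta-\theta\|^2>u\}\big)\,\mathrm du\,\mathrm d\pi_m.
$$

The integrands are universally measurable, since each supremum is that of a Borel function over sections of a Borel set.

Let $\tilde T$ and $\tilde V$ be the infima (2.1) and (2.2) taken over plans, with $(n,\tilde\alpha,\tilde\beta)$ in place of $(\tau,\alpha,\beta)$. A plan may assign a wrong decision to a state. The static problem therefore includes the deliberate wrong decisions observed by Reinhard et al. (2020).

**Theorem 3.1.** *Let $\Gamma_M=2^{12}M^2\log(32M)$. For every policy there is a plan such that, for all $\omega$ and $m$,*

$$
n(\omega)\le\Gamma_M\mathsf E_\omega[\tau],\qquad \tilde\alpha^m\le16\alpha^m,\qquad\tilde\beta^m\le64M\beta^m.
$$

The proof is in Appendix B. The reverse direction involves one constant of the model.

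Let $D$ be the smallest positive integer with the following property, or $\infty$ if there is none. For every integer $t\ge1$, some estimator based on $Dt$ observations returns either a distribution $\hat P$ or no answer, and

$$
P_\omega(\text{no answer})\le\tfrac14,\qquad P_\omega\big(\psi_t(\hat P,P_\omega)\ge s\big)\le e^{-2s} \tag{3.3}
$$

for all $\omega$ and all $s\ge2$. The estimator may be randomized, and $\hat P$ need not belong to the model. Thus $D$ depends on neither the prior nor the division into hypotheses.

We call a model *Euclidean* if there are a Borel map $\eta:\Omega\to\mathbb R^d$ and a constant $\kappa\ge8$ such that, for all $\omega,\omega'$,

$$
B_2(P_\omega,P_{\omega'})\ge\kappa^{-1}\|\eta(\omega)-\eta(\omega')\|^2,\qquad
\mathrm{KL}(P_\omega\|P_{\omega'})\le\kappa\|\eta(\omega)-\eta(\omega')\|^2. \tag{3.4}
$$

An example is any subfamily of a minimal exponential family whose natural parameters lie in a compact subset of the interior of the natural parameter space.

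**Lemma 3.2.**

1. *If every $P_\omega$ has the form $\mathcal N(\eta,I_d)$, or if the alphabet has $d$ letters, then $D\le d+4$.*
2. *If all $P_\omega$ are univariate Gaussians with arbitrary means and variances, or all are uniform on arbitrary intervals, then $D$ is bounded by an absolute constant.*
3. *If the model is Euclidean and $\eta$ is bounded, then $D<\infty$.*

The proof is in Appendix C.

**Theorem 3.2.** *Let $D<\infty$. For every plan there is a policy such that, for all states $\omega$ and all Borel sets $S$ of actions,*

$$
\mathsf E_\omega[\tau]\le256D\,n(\omega),\qquad P_\omega(A\in S)\le\mathcal L(\omega,S).
$$

*Conversely, if this statement holds in some model with a constant $c$ in place of $256D$, then $D\le\lceil16c\rceil$.*

The proof, in Appendix D, constructs the policy. The second assertion shows that the factor $D$ in this theorem has the right order in every model. Combining Theorems 3.1 and 3.2 gives the main result.

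**Theorem 3.3.** *Under A1 and A2, for all error levels and cost coefficients,*

$$
\Gamma_M^{-1}\,\tilde T(16\bar\alpha,\,64M\bar\beta)\ \le\ T(\bar\alpha,\bar\beta)\ \le\ 256D\ \tilde T(\bar\alpha,\bar\beta),
$$

$$
\Gamma_M^{-1}\,\tilde V(\lambda,\mu)\ \le\ V(\lambda,\mu)\ \le\ 256D\ \tilde V(\lambda,\mu).
$$

## 4. Properties of the Cost Function

We now evaluate the optimal cost, starting with the Gaussian shift model $P_\omega=\mathcal N(\eta(\omega),I_d)$. The Borel map $\eta$ is arbitrary.

A cube $K$ of *depth* $k\ge0$ is a half-open dyadic cube in $\mathbb R^d$ of side $2^{-k}$. Let $c_K$ be its center and $\pi(K)$ the prior probability that $\eta(\omega)\in K$. Define the unnormalized measure

$$
\pi_K(\mathrm d\omega)=e^{-4^k\|\eta(\omega)-c_K\|^2}\,\pi(\mathrm d\omega).
$$

The cost of stopping at $K$ is

$$
g(K)=\min_m\Big\{\mu_m\min_y\int_{\mathrm H_m}\|\theta-y\|^2\,\mathrm d\pi_K+\sum_{i\ne m}\lambda_i\,\pi_K(\mathrm H_i)\Big\}.
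$$

Fix a final depth $J\ge0$. Put $\rho_J(K)=4^J\pi(K)+g(K)$ at depth $J$, and at depths $k<J$ put

$$
\rho_J(K)=\min\Big\{4^k\pi(K)+g(K),\ \sum_{K'\text{ child of }K}\rho_J(K')\Big\}. \tag{4.1}
$$

Let $R_J(\lambda,\mu)$ be the sum of $\rho_J$ over the cubes of depth zero. It is nonincreasing in $J$, and we denote its limit by $R(\lambda,\mu)$.

**Theorem 4.1.** *There is a constant $C$, depending only on $d$, such that in every Gaussian shift model satisfying A2,*

$$
R_J\le CV_N\quad\text{if }4^J\ge CN,\qquad\qquad V_N\le CR_J\quad\text{if }N\ge C4^J.
$$

*Consequently, $C^{-1}R\le V\le CR$.*

The recursion (4.1) contains no expectation over observations, and each node requires only integrals against the prior. The constant does not depend on the prior, on $M$ or on the cost coefficients. Theorem 3.3 carries the result beyond Gaussian noise.

**Corollary 4.1.** *In every Euclidean model with $D<\infty$, we have $C^{-1}R\le V\le CR$, where $C$ depends only on $d$, $\kappa$, $D$ and $M$.*

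Both statements are proved in Appendix E.

## 5. Choice of the Cost Coefficients

The function $R$ is an infimum of affine functions of $(\lambda,\mu)$. Hence

$$
R^\star(\bar\alpha,\bar\beta)=\sup_{\lambda,\mu\ge0}\Big\{R(\lambda,\mu)-\sum_m p(\mathrm H_m)(\lambda_m\bar\alpha^m+\mu_m\bar\beta^m)\Big\}
$$

is a concave maximization in $2M$ variables.

**Theorem 5.1.** *In the setting of Theorem 4.1 or Corollary 4.1, with the corresponding constant $C$, all positive finite error levels satisfy*

$$
C^{-1}R^\star(C\bar\alpha,C\bar\beta)\ \le\ T(\bar\alpha,\bar\beta)\ \le\ C\,R^\star\Big(\frac{\bar\alpha}{2C},\frac{\bar\beta}{2C}\Big).
$$

The proof is in Appendix F.

### 5.1. Discussion

The constants are large and have not been optimized. The results identify the order of the run-length, and exact numerical design is still needed when a constant factor matters. The factors in the error levels can be absorbed when the run-length varies regularly with these levels, as in Section 6.2. In general they cannot, since for overlapping hypotheses a small change of the levels can make the problem infeasible.

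## 6. Examples

### 6.1. Detection of a Signal with an Arbitrary Prior

Let $M=2$ and impose no estimation constraints. Let $\mathrm H_1$ consist of a single state with distribution $P_0$. For states in $\mathrm H_2$, put $h(\omega)=B_2(P_\omega,P_0)$. Assume $D<\infty$ and, for all such states,

$$
0<h\le1,\qquad \max\{\mathrm{KL}(P_\omega\|P_0),\ \mathrm{KL}(P_0\|P_\omega)\}\le\kappa h.
$$

For $0<\varepsilon<1$, let

$$
n_0(\varepsilon)=\min\{t\in[1,\infty):\ \mathsf E[e^{-th}\mid \mathrm H_2]\le\varepsilon\}.
$$

Put $G_k=\pi_2(h\le2^{-k})$. For the finitely many $k\ge0$ with $G_k>\varepsilon$, let $w_k=2^kG_k$, and let $W$ be their sum. Define

$$
\Phi(\alpha,\varepsilon)=W\Big(\log\frac1\alpha+\sum_k\frac{w_k}W\log\frac W{w_k}\Big).
$$

**Theorem 6.1.** *Under these assumptions, let $\bar\alpha^1,\bar\alpha^2\le2^{-10}$. Every policy meeting both error levels satisfies*

$$
\mathsf E[\tau\mid \mathrm H_1]\ge C^{-1}n_0(16\bar\alpha^2),\qquad
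\mathsf E[\tau\mid \mathrm H_2]\ge C^{-1}\Phi(\bar\alpha^1,32\bar\alpha^2).
$$

*A single policy meets both levels and satisfies*

$$
\mathsf E[\tau\mid \mathrm H_1]\le Cn_0(\bar\alpha^2/16),\qquad
\mathsf E[\tau\mid \mathrm H_2]\le C\Phi(\bar\alpha^1,\bar\alpha^2/32).
$$

*The constant $C$ depends only on $\kappa$ and $D$.*

The proof is in Appendix G. The entropy in $\Phi$ is the price of not knowing the strength of the signal. For example, if $\pi_2(h\le x)\asymp x$, the two run-lengths have the orders

$$
\frac1{\bar\alpha^2}\qquad\text{and}\qquad\log\frac1{\bar\alpha^2}\,\Big(\log\frac1{\bar\alpha^1}+\log\log\frac1{\bar\alpha^2}\Big).
$$

### 6.2. Joint Subspace Detection and Signal Estimation

Let $X_i\sim\mathcal N(\theta,I_d)$. Under $\mathrm H_m$, let $\theta$ have a nondegenerate Gaussian distribution on a linear subspace $\mathcal V_m\subseteq\mathbb R^d$. The subspaces are distinct but otherwise arbitrary, and $\{0\}$ is allowed. For $j\ne k$, put

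$$
c_{jk}=\dim\mathcal V_j-\dim(\mathcal V_j\cap\mathcal V_k),\qquad c_-=\min(c_{jk},c_{kj}),\qquad c_+=\max(c_{jk},c_{kj}).
$$

Define $f_{jk}$ by the following table.

| $c_-$ | Example | $f_{jk}(\alpha)$ |
|---|---|---|
| $0$ | nested models | $\alpha^{-2/c_+}$ |
| $1$ | orthogonal signals with an unknown real gain | $\alpha^{-1/c_+}$ |
| $2$ | orthogonal signals in Rayleigh fading | $\log^2(1/\alpha)$ |
| $\ge3$ | the same with two or more diversity branches | $\log(1/\alpha)$ |

**Theorem 6.2.** *In this model, let $\bar\alpha^m=\alpha$ and $\bar\beta^m=\beta$ for all $m$. There is $\alpha_0>0$ such that, uniformly in $\alpha\le\alpha_0$ and $\beta>0$,*

$$
T\ \asymp\ \frac1\beta+\max_{j\ne k}f_{jk}(\alpha).
$$

*For every pair $j\ne k$, a fixed-sample policy needs at least a constant times $\alpha^{-2/c_+}$ samples. The constants and $\alpha_0$ depend on the subspaces and the prior.*

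The proof is in Appendix H. For joint decoding and channel estimation with orthogonal signals in Rayleigh fading, the optimal run-length is thus of order $1/\beta+\log^2(1/\alpha)$. A fixed sample size must be at least of order $1/\alpha$.

## 7. Conclusions

For conditionally iid models with finite $D$, the prior and the pairwise evidence determine the optimal run-length up to constant factors in the run-length and the error levels. If the model is also Euclidean, backward induction on a dyadic tree evaluates the optimal cost up to a constant factor. Neither result requires separated hypotheses or a smooth prior. Sharp constants and dependent observations are not addressed here.

## A. Proof of Lemma 3.1

Let $E$ be an event determined by $n$ observations and independent randomization. Then

$$
|P(E)-Q(E)|\le\sqrt{2nB_2(P,Q)}, \tag{A.1}
$$

$$
e^{-nB_s(P,Q)}\le Q(E)^{1/s}+P(E^c)^{1/2}. \tag{A.2}
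$$

The first is the standard bound on total variation by the Hellinger affinity. The second follows from Hölder's inequality on $E$ and on $E^c$.

The function $x\mapsto-\log\int p^{1-x}q^x$ is nonnegative and concave on $(0,1)$. Together with Jensen's inequality, this shows that

$$
sB_s\text{ is nondecreasing in }s,\qquad sB_s\le\mathrm{KL}(P\|Q). \tag{A.3}
$$

If $tB_s\ge1$, then (A.3) gives $ctB_{cs}\ge1$ and $s\le t\,\mathrm{KL}$. If $1\le tB_2<\infty$, it gives $tB_s\ge1$ for $s=2tB_2$. If $B_2=\infty$, then $\psi_t=\infty$. Parts 1 and 2 follow.

For part 3, suppose $tB_s(P,Q)\ge1$ and take $n=\lceil6t\rceil\le7t$. Let $E$ be the event that the likelihood of $Q$ is at most $e^{-3s}$ times that of $P$. Then $Q(E)\le e^{-3s}$, and Markov's inequality gives $P(E^c)\le e^{3-nB_s}\le e^{-3}$. By (A.1),

$$
P'(E^c)\le e^{-3}+\sqrt{14/64}<0.52.
$$

By (A.2), $e^{-nB_s(P',Q)}\le e^{-3}+\sqrt{0.52}<e^{-1/4}$. Hence $64tB_s(P',Q)\ge1$. ∎

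## B. Proof of Theorem 3.1

**Lemma B.1.** *Fix a policy and an event $E=\{A\in S\}$. Let $0<p\le1/2$ and $\gamma\ge16p^{-2}\log(4/p)$. For each $t$ in some set of powers of two, let $P_t$ satisfy $P_t(E,\ \tau\le t/\gamma)\ge2p$. Then, for every $Q$,*

$$
\min\Big\{1,\sum_te^{-\psi_t(P_t,Q)}\Big\}\le\frac2p\,Q(E).
$$

*Proof.* We may assume $Q(E)<p/2$. Put $c=2\log(4/p)>4$. Fix $t$ with $s=\psi_t(P_t,Q)<\infty$, and let $h=B_2(P_t,Q)$. Then $0<h<\infty$.

By (A.1), $P_t(E,\ \tau\le p^2/(8h))<p$. Therefore the event

$$
F_t=E\cap\{p^2/(8h)<\tau\le t/\gamma\}
$$

has $P_t(F_t)>p$. In particular it is nonempty, so $th>\gamma p^2/8\ge c$. Lemma 3.1 gives $s\ge2th>2c$. On $F_t$ we thus have $s>p^2t/(4\tau)$.

Put $r=s/c>2$ and $n=\lfloor t/\gamma\rfloor$. Since $2s>\psi_t$, we have $tB_{2s}<1$. By (A.3),

$$
nB_r\le2c\,nB_{2s}\le2c/\gamma\le p/4.
$$

Applying (A.2) to $F_t$ gives $1-p/4\le Q(F_t)^{1/r}+1-p/2$. Hence $Q(F_t)\ge(p/4)^r=e^{-s/2}$, and

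$$
e^{-s}\le e^{-s/2}Q(F_t)\le\mathsf E_Q\big[\mathbf 1_E\,\mathbf 1_{\{t\ge\gamma\tau\}}\,e^{-p^2t/(8\tau)}\big].
$$

The sum of the right-hand side over powers of two is at most $Q(E)\sum_{i\ge0}e^{-2^ic}\le Q(E)$. ∎

We now construct the plan. Let $\gamma=2^{10}M^2\log(32M)$. If $\mathsf E_\omega[\tau]=\infty$, set $n(\omega)=\infty$ and use a fixed action. Otherwise let $n(\omega)$ be the least power of two that is at least $2\gamma\mathsf E_\omega[\tau]$. Then $n(\omega)\le\Gamma_M\mathsf E_\omega[\tau]$, and the event $G_\omega=\{\tau\le n(\omega)/\gamma\}$ has $P_\omega$-probability at least $1/2$.

Let $\tilde\delta(\omega)$ maximize $P_\omega(G_\omega,\ \delta=m)$ over $m$. The maximum is at least $1/(2M)$, and

$$
P_\omega(G_\omega,\ \delta\ne m)\ge1/4\qquad\text{for }m\ne\tilde\delta(\omega). \tag{B.1}
$$

Let $\nu$ be the law of $\hat\theta$ under $P_\omega$, given $G_\omega$ and $\delta=\tilde\delta(\omega)$. Let $r(z)$ be the infimum of the radii of balls centered at $z$ with $\nu$-mass greater than $1/2$. This function is Borel in $\omega$, is $1$-Lipschitz in $z$, and tends to infinity with $\|z\|$. It therefore has a Borel minimizer $\tilde\theta(\omega)$.

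Two balls of mass greater than $1/2$ intersect, so $\|\tilde\theta(\omega)-z\|\le2r(z)$ for every $z$. The open ball of radius $r(z)$ about $z$ has mass at most $1/2$. Consequently,

$$
P_\omega\big(G_\omega,\ \delta=\tilde\delta(\omega),\ 2\|\hat\theta-z\|\ge\|\tilde\theta(\omega)-z\|\big)\ge\frac1{4M}. \tag{B.2}
$$

Now fix a target state $\omega=(m,\theta)$. In (3.2), choose one source $\omega'$ at each nonempty level, apply Lemma B.1 with $Q=P_\omega$, and take the supremum over the choices. Using (B.1) for the sources, with $p=1/8$, gives

$$
\mathcal L(\omega,\{\delta\ne m\})\le16P_\omega(\delta\ne m).
$$

Using (B.2), with $z=\theta$ and $p=1/(8M)$, gives

$$
\mathcal L\big(\omega,\{\delta=m,\ \|\hat\theta-\theta\|^2>u\}\big)\le16M\,P_\omega\big(\delta=m,\ 4\|\hat\theta-\theta\|^2>u\big).
$$

Integration over $u$ and $\pi_m$ completes the proof. ∎

## C. Proof of Lemma 3.2

Suppose an estimator $\hat P_n$ satisfies $\mathsf E_\omega\exp\{\frac n2\mathrm{KL}(\hat P_n\|P_\omega)\}\le e^b$ for an integer $b\ge0$, all $n\ge4$ and all $\omega$. For $n=(b+4)t$ and $s\ge2$, Lemma 3.1 gives

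$$
P_\omega\big(\psi_t(\hat P_n,P_\omega)\ge s\big)\le e^{b-(b+4)s/2}\le e^{-2s}.
$$

Thus $D\le b+4$. For the maximum likelihood estimator in the full family, the exponential moment is as follows.

- For a Gaussian shift it equals $2^{d/2}$, because $2n\,\mathrm{KL}$ has the $\chi_d^2$ distribution.
- On $d$ letters it is at most $2^{d-1}$. Indeed, Agrawal (2020) proved that the empirical distribution satisfies $\mathsf Ee^{xn\mathrm{KL}}\le(1-x)^{-(d-1)}$ for $0\le x<1$.
- For unknown Gaussian mean and variance, $2n\,\mathrm{KL}=Z+Y-n-n\log(Y/n)$ with independent $Z\sim\chi_1^2$ and $Y\sim\chi_{n-1}^2$. The moment equals $(n/e)^{n/4}\,\Gamma(\frac n4-\frac12)/\Gamma(\frac n2-\frac12)$. This is finite for $n\ge3$ and tends to $2$.
- For uniform distributions, $e^{-\mathrm{KL}}$ has the $\mathrm{Beta}(n-1,2)$ distribution. The moment equals $4(n-1)/(n-2)$.

This proves parts 1 and 2.

Part 3 uses the theorem of Le Cam (1973) and Birgé (2006). Suppose every Hellinger ball in the model is covered by a bounded number of balls of half the radius. Then there are estimators in the model and a constant $C$ such that the Hellinger error $h_n$ satisfies $P_\omega(nh_n^2\ge C(1+x))\le e^{-x}$ for all $\omega$, $n$ and $x\ge0$.

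Under (3.4) with bounded $\eta$, the squared Hellinger distance $1-e^{-B_2}$ and $\mathrm{KL}$ are both comparable to $\|\eta-\eta'\|^2$. The covering condition therefore holds, and the tail bound also holds for $\mathrm{KL}$ with a larger $C$. Taking $x=2s$ gives $D\le\lceil3C\rceil$. ∎

## D. Proof of Theorem 3.2

For each finite level $t$, choose a countable subset $\Omega_t$ of $\{n=t\}$ that is dense in the Hellinger distance. This is possible by A1.

The policy runs through stages $u=1,2,4,\dots$. At stage $u$ it takes $64Du$ fresh observations and applies the estimator of (3.3) with index $64u$. It stops if an estimate is returned and

$$
B_2(\hat P,P_{\omega'})<\frac1{64u}\qquad\text{for some }\omega'\in\Omega_t\text{ with }t\le u.
$$

It then outputs $a(\omega')$ for the first such $\omega'$ in a fixed enumeration.

*Run-length.* Let $u\ge n(\omega)$. If an estimate is returned and $\psi_{64u}(\hat P,P_\omega)=0$, then $B_2(\hat P,P_\omega)<1/(64u)$. By density, the policy stops. Each such stage therefore fails with probability at most $1/4+e^{-4}<1/3$, independently of the others. Hence

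$$
\mathsf E_\omega[\tau]\le64D\,n(\omega)\Big(2+\sum_{i\ge1}(2/3)^i\Big)=256D\,n(\omega).
$$

*Actions.* Let $s_t$ be the infimum of $\psi_t(P_{\omega'},P_\omega)$ over states with $n(\omega')=t$ and $a(\omega')\in S$. If some $s_t$ is zero, then $\mathcal L(\omega,S)=1$. Otherwise all $s_t\ge2$. Selecting such a state at stage $u=2^it$ implies, by Lemma 3.1,

$$
\psi_{64u}(\hat P,P_\omega)\ge\psi_u(P_{\omega'},P_\omega)\ge2^is_t.
$$

By (3.3), $P_\omega(A\in S)\le\sum_t\sum_{i\ge0}e^{-2^{i+1}s_t}\le\sum_te^{-s_t}$, as required.

*Necessity of $D$.* Given $t$, consider the plan with $a(\omega)=\omega$ and a constant level in $[2t,4t)$. The corresponding policy almost surely has no output outside $\Omega$. Run it for $\lceil16c\rceil t$ observations, and return $P_A$ if it has stopped. By Markov's inequality, there is no answer with probability at most $1/4$. For $S=\{\omega':\psi_t(P_{\omega'},P_\omega)\ge s\}$, Lemma 3.1 gives $\mathcal L(\omega,S)\le e^{-2s}$. Thus (3.3) holds. ∎

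## E. Proofs of Theorem 4.1 and Corollary 4.1

For $a=(\delta,\hat\theta)$ and $\omega=(m,\theta)$, let

$$
\ell(a,\omega)=\lambda_m\mathbf 1_{\{\delta\ne m\}}+\mu_m\mathbf 1_{\{\delta=m\}}\|\hat\theta-\theta\|^2.
$$

Then $g(K)=\min_a\int\ell(a,\omega)\,\mathrm d\pi_K$. By backward induction, $R_J$ is the minimum of $\sum_K(4^k\pi(K)+g(K))$ over partitions of $\mathbb R^d$ into cubes of depth at most $J$. Throughout, $k$ denotes the depth of $K$.

**From a policy to a partition.** Let $\tau\le N$, and let $Y$ be the sum of the observations at stopping. Put

$$
\Lambda(\eta)=e^{\eta\cdot Y-\tau\|\eta\|^2/2},\qquad\varphi(\eta)=\sqrt\tau+\|Y-\tau\eta\|.
$$

Here $\Lambda(\eta)$ is the stopped likelihood ratio relative to mean zero. Wald's second identity gives $\mathsf E_\eta[\varphi(\eta)^2]\le4d\,\mathsf E_\eta[\tau]$. Since $\varphi$ is $\tau$-Lipschitz and at least $\sqrt\tau$,

$$
\varphi(\eta)/\varphi(\eta')\le1+\sqrt\tau\,\|\eta-\eta'\|. \tag{E.1}
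$$

In the manner of a Whitney decomposition, define the random family

$$
\mathcal W=\{K:\ \sqrt d\,\varphi(c_K)\le2^k<8\sqrt d\,\varphi(c_K)\}.
$$

For any $\eta$, choose $k$ with $2\sqrt d\,\varphi(\eta)\le2^k<4\sqrt d\,\varphi(\eta)$. The cube of that depth containing $\eta$ belongs to $\mathcal W$ by (E.1). If $4^J\ge128d^2N$, Markov's inequality shows that its depth is at most $J$ with $P_\eta$-probability at least $1/2$.

For $K\in\mathcal W$ and any $\eta$, put $z=2^k\|\eta-c_K\|$. Since $\varphi(c_K)\le2^k$, expansion of $\log\Lambda$ about $c_K$ and (E.1) give

$$
\Big|\log\frac{\Lambda(c_K)}{\Lambda(\eta)}\Big|\le z+\frac{z^2}2,\qquad
\frac1{1+z}\le\frac{2^k}{\sqrt d\,\varphi(\eta)}\le8(1+z). \tag{E.2}
$$

For an integer $j\ge1$, the cubes of $\mathcal W$ with $z\le j$ thus occupy at most $4+2\log_2(1+j)$ depths, with at most $(2j+1)^d$ cubes at each depth. Consequently, on every sample path and for every $\eta$,

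$$
\sum_{K\in\mathcal W}\Lambda(c_K)e^{-4^k\|\eta-c_K\|^2}\le\Lambda(\eta)\sum_{K\in\mathcal W}e^{z-z^2/2}\le C\Lambda(\eta). \tag{E.3}
$$

For cubes of depth at most $J$, define $w_K=2e^d\,\mathsf E_0[\Lambda(c_K)\mathbf 1_{\{K\in\mathcal W\}}]$. If $\eta\in K\in\mathcal W$, then $z\le\sqrt d/2$. In that case (E.2) gives $e^{-d}\le\Lambda(c_K)/\Lambda(\eta)\le e^d$ and $4^k\le C\varphi(\eta)^2$. A change of measure yields, for every $\eta$,

$$
\sum_{K\ni\eta}w_K\ge1,\qquad\sum_{K\ni\eta}4^kw_K\le C\,\mathsf E_\eta[\tau].
$$

Moreover, $g(K)\le\int\ell(A,\omega)\,\mathrm d\pi_K$ on every sample path. Hence (E.3) and a change of measure give $\sum_Kw_Kg(K)\le C\,\mathsf E[\ell(A,\omega)]$.

Let $U$ be uniform on $(0,1)$, and select $K$ if

$$
\sum_{K'\supsetneq K}w_{K'}<U\le\sum_{K'\supseteq K}w_{K'}.
$$

The selected cubes partition $\mathbb R^d$, and $K$ is selected with probability at most $w_K$. Averaging over $U$ gives $R_J\le C\,\mathsf E[\tau+\ell(A,\omega)]$. Hence $R_J\le CV_N$.

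**From a partition to a policy.** Take a partition attaining $R_J$ and actions $a_K$ attaining $g(K)$. Assign the level $8\cdot4^k$ and the action $a_K$ to every point of $K$. The construction in Appendix D applies to any indexed family of distributions. We apply it with index set $\mathbb R^d$, the estimator $\mathcal N(\bar X,I_d)$, and $d+4$ in place of $D$.

The estimate is always a member of the family, so the policy stops by stage $8\cdot4^J$. Thus $\tau\le C4^J$, and $\mathsf E_\eta[\tau]\le C4^k$ for $\eta\in K$. By (3.1), the evidence of any source in $K$ against any $\eta\in\mathbb R^d$ is at least $4^k\|\eta-c_K\|^2-d/2-2$. Therefore

$$
P_\eta(A\in S)\le C\sum_{K:\ a_K\in S}e^{-4^k\|\eta-c_K\|^2}.
$$

The expected loss is then at most $C\sum_Kg(K)$, which gives $V_N\le CR_J$.

Finally, truncating a policy of finite cost at $N$, with a fixed action $a_0$, adds at most $\mathsf E[\ell(a_0,\omega)\mathbf 1_{\{\tau>N\}}]$ to its cost. This tends to zero by A2. Hence $V_N\to V$, and the theorem follows. ∎

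**Proof of Corollary 4.1.** The given model and the Gaussian model with the same map $\eta$ both satisfy (3.4). Suppose a pair of states has $\psi_t>0$ in one of them. Then $2\le\psi_t\le\kappa t\|\eta-\eta'\|^2$. In the other model, $\kappa^2tB_2\ge\kappa t\|\eta-\eta'\|^2\ge2$. By Lemma 3.1, the evidence there at index $\kappa^2t$ is at least $\psi_t$.

Multiplying all levels by the least power of two that is at least $\kappa^2$ therefore transfers a plan from either model to the other without increasing leakage. The two values of $\tilde V$ differ by at most a factor $2\kappa^2$. Apply Theorem 3.3 to both models, and then Theorem 4.1. ∎

## F. Proof of Theorem 5.1

Define $V^\star$ like $R^\star$, with $V$ in place of $R$. The definitions give $V^\star(\bar\alpha,\bar\beta)\le T(\bar\alpha,\bar\beta)$.

Consider the set of vectors in $\mathbb R^{1+2M}$ that dominate $(\mathsf E[\tau],\alpha,\beta)$ for some policy. It is nonempty by A2, convex by randomization, and upward closed. If $x<T(\bar\alpha,\bar\beta)$, then $(x,\bar\alpha/2,\bar\beta/2)$ is outside its closure. A linear functional with nonnegative coefficients separates the two strictly.

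The separation remains strict if the first coefficient is increased slightly, so we may normalize that coefficient to one. This gives $V^\star(\bar\alpha/2,\bar\beta/2)>x$. Hence

$$
V^\star(\bar\alpha,\bar\beta)\le T(\bar\alpha,\bar\beta)\le V^\star(\bar\alpha/2,\bar\beta/2).
$$

Inserting $C^{-1}R\le V\le CR$ completes the proof. ∎

## G. Proof of Theorem 6.1

**Lower bounds.** Take the plan of Theorem 3.1 and put $\varepsilon=16\bar\alpha^2$. In each bound we may assume that the run-length in question is finite.

Since $\tilde\alpha^1<1$, the state in $\mathrm H_1$ has decision $1$. If its level is $t$, its leakage gives $\varepsilon\ge\mathsf E[e^{-\kappa th}\mid \mathrm H_2]$. Thus $\kappa t\ge n_0(\varepsilon)$.

Under $\mathrm H_2$, states with decision $1$ have mass at most $\varepsilon$. For $k$ with $G_k>2\varepsilon$, let $Z_k$ be the set of states in $\mathrm H_2$ with $h\le2^{-k}$, finite level and decision $2$. Then $\pi_2(Z_k)\ge G_k/2$. Put $x_k=\kappa\inf_{Z_k}n\sqrt{2^{-k}h}$. Summing over these $k$,

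$$
\sum_kw_kx_k\le2\kappa\,\mathsf E\Big[n\sqrt h\sum_{k:\,2^k\le1/h}2^{k/2}\ \Big|\ \mathrm H_2\Big]\le8\kappa\,\mathsf E[n\mid \mathrm H_2].
$$

Let $s_t$ be the infimum of $\psi_t(P_\omega,P_0)$ over states with level $t$ and decision $2$. Then $\sum_te^{-s_t}\le16\bar\alpha^1$, so every $s_t\ge2$. A state of level $t$ in $Z_k$ satisfies $\kappa t2^{-k}\ge\kappa th\ge s_t$, and hence $\kappa t\sqrt{2^{-k}h}\ge\sqrt{s_t\,\kappa t2^{-k}}$. Therefore

$$
\sum_ke^{-x_k}\le\sum_t\sum_{i\ge0}e^{-2^{i/2}s_t}\le32\bar\alpha^1.
$$

Gibbs' inequality gives $\sum_kw_kx_k\ge\Phi(32\bar\alpha^1,2\varepsilon)$. Since $\bar\alpha^1\le2^{-10}$, this is at least $\Phi(\bar\alpha^1,2\varepsilon)/2$.

**Upper bounds.** Now put $\varepsilon=\bar\alpha^2/16$. Let $t$ be a power of two in $[n_0(\varepsilon),2n_0(\varepsilon))$, and write $2^J=64t$. Give level $2^J$ and decision $1$ to the state in $\mathrm H_1$ and to all states with $h\le2^{-J-1}$. Parts 2 and 3 of Lemma 3.1 show that $\tilde\alpha^2\le e^2\varepsilon\le\bar\alpha^2$.

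For $0\le k\le J$, give the states with $2^{-k-1}<h\le2^{-k}$ decision $2$ and the least level that is at least $2^{k+1}x_k$. With $w_k$ and $W$ computed at threshold $\varepsilon/2$, we choose

$$
x_k=\begin{cases}\log\big(2W/(\bar\alpha^1w_k)\big),&G_k>\varepsilon/2,\\ \log\big(2^{J-k+2}/\bar\alpha^1\big),&G_k\le\varepsilon/2.\end{cases}
$$

Then $\tilde\alpha^1\le\sum_ke^{-x_k}\le\bar\alpha^1$, and

$$
\mathsf E[n\mid \mathrm H_2]\le C\sum_{k\le J}2^kG_kx_k\le C\Phi(\bar\alpha^1,\varepsilon/2)+C\varepsilon t\log(1/\bar\alpha^1).
$$

The last term is absorbed into the first if $\varepsilon n_0\le4W$. This is clear when $n_0=1$, because $W\ge1$. Otherwise $\mathsf E[e^{-n_0h}\mid \mathrm H_2]=\varepsilon$. If $k_*$ is the last index with $G_k>\varepsilon/2$, then $e^{-x}\le1/x$ gives

$$
\varepsilon/2\le\mathsf E\big[e^{-n_0h}\mathbf 1_{\{h>2^{-k_*-1}\}}\mid \mathrm H_2\big]\le2W/n_0.
$$

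Theorem 3.2 turns the plan into the required policy. ∎

## H. Proof of Theorem 6.2

Multiplying small $\alpha$, or $\beta$, by a constant changes the claimed order by a bounded factor. By Theorem 3.3, it suffices to consider plans.

**Lower bound from detection.** Consider a plan with $\mathsf E[n]<\infty$ and all $\tilde\alpha^m\le\alpha$. Order a pair so that $c_{jk}=c_-$ and $c_{kj}=c_+$, and put $\mathcal U=\mathcal V_j\cap\mathcal V_k$. Write points of $\mathcal V_j$ as $w+v$ and points of $\mathcal V_k$ as $w+v'$, with $w\in\mathcal U$ and $v,v'\perp\mathcal U$.

If the state $(j,w+v)$ has level $n$ and decision $j$, its leakage to $(k,w+v')$ is at least $e^{-n\|v\|^2-n\|v'\|^2}$ by (3.1). The prior densities are bounded below on bounded sets. Let $w$ be uniform on the unit ball of $\mathcal U$. Integrating over $\|v'\|\le1$ gives, for each $v$,

$$
\mathsf E_w\big[\mathbf 1_{\{\tilde\delta=j\}}\,e^{-n\|v\|^2}n^{-c_+/2}\big]\le C\alpha. \tag{H.1}
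$$

Also, $\pi_j(\tilde\delta\ne j)\le\alpha$. If $c_-=0$, then $v=0$. For small $\alpha$, Markov's inequality gives $n\ge c\,\alpha^{-2/c_+}$ with probability at least $1/2$ in $w$.

If $c_-\ge1$, let $v$ be uniform on the shell $r/2<\|v\|\le r$, where $r\in\{1,\frac12,\dots\}$ and $r^{c_+}\ge C'\alpha$ for a large constant $C'$. The prior $\pi_j$ dominates $cr^{c_-}$ times the law of $w+v$. Thus $\tilde\delta=j$ with probability at least $3/4$. By (H.1) and Markov's inequality, with probability at least $1/2$,

$$
e^{nr^2}(nr^2)^{c_+/2}\ge r^{c_+}/(4C\alpha).
$$

Taking logarithms and summing over the disjoint shells gives

$$
\mathsf E[n]\ge c\sum_rr^{c_--2}\log\frac{r^{c_+}}{4C\alpha}\ge c\,f_{jk}(\alpha).
$$

For a fixed-sample policy, the plan in Appendix B has a constant level. The smallest shell, or the case $c_-=0$, then gives $n\ge c\,\alpha^{-2/c_+}$.

**Lower bound from estimation.** Suppose also that all $\tilde\beta^m\le\beta$. Choose $m$ with $\mathcal V_m\ne\{0\}$ and put $t=\mathsf E[n]\ge1$. By Markov's inequality, on at least three quarters of the unit ball of $\mathcal V_m$ we have $\tilde\delta=m$ and $n\le Ct$, and the inner integral in $\tilde\beta^m$ is at most $C\beta$.

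This set meets its translate by any vector in $\mathcal V_m$ of length at most a constant $r_0=r_0(d)$. It therefore contains two points at distance $r_0/\sqrt t$. The estimate assigned to the first is at least half that distance from one of the two. At that point, (3.1) bounds the inner integral below by $r_0^2e^{-Cr_0^2/2}/(4t)$. Hence $t\ge c/\beta$.

**Construction of a plan.** Put $L=\log(1/\alpha)\ge1$, and assign the estimate $\theta$ to each state $(j,\theta)$. For $k\ne j$, let $u_k$ be the distance from $\theta$ to $\mathcal V_j\cap\mathcal V_k$. Call the state *exceptional* if $u_k\le\alpha$ for some $k$ with $\mathcal V_k\subsetneq\mathcal V_j$. Let $C_1$ be a large constant. All levels below are rounded up to powers of two.

A non-exceptional state receives decision $j$ and level $C_1(1/\beta+\max_kn_k)$, where

$$
n_k=\begin{cases}L/u_k^2,&c_{kj}=0,\\ u_k^{-2}\log(1+t_ku_k^2),\quad t_k=\alpha^{-2/c_{kj}},&c_{kj}\ge1.\end{cases}
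$$

In the second case, $n_k=t_k$ at $u_k=0$. An exceptional state receives level $C_1(1/\beta+L/\alpha^2)$ and a decision $i$ minimizing $\operatorname{dist}(\theta,\mathcal V_i)+\alpha\dim\mathcal V_i$.

**Estimation errors.** By (3.1), each $\tilde\beta^m$ is at most

$$
\sum_{t\ge C_1/\beta}\int_0^\infty e^{2-tu/4}\,\mathrm du\le C\beta.
$$

**Detection errors.** Leakage is subadditive over groups of sources, so we treat the groups separately. Fix the target hypothesis $\mathrm H_k$.

Outside a set of $\pi_k$-mass $O(\alpha)$, a point $\theta'\in\mathcal V_k$ is farther than $(d+2)\alpha$ from every $\mathcal V_i$ that does not contain $\mathcal V_k$. Every exceptional state within distance less than $\alpha$ of such a point has decision $k$. Indeed, its score for $k$ is below $\alpha(1+\dim\mathcal V_k)$, and all other scores are at least that large. Exceptional sources thus contribute at most $O(\alpha)+e^2\alpha^{C_1/4}=O(\alpha)$.

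Next consider non-exceptional sources in $\mathrm H_j$, $j\ne k$. Let $u'$ be the distance from $\theta'\in\mathcal V_k$ to $\mathcal V_j\cap\mathcal V_k$. Modulo their intersection, the two subspaces meet at a positive angle, so $\|\theta-\theta'\|^2\ge4c_1(u_k^2+u'^2)$ for some $c_1>0$. By (3.1) and integration over $\pi_k$, level $t$ contributes at most

$$
C\,t^{-c_{kj}/2}\sup e^{-c_1tu_k^2}, \tag{H.2}
$$

where the supremum is over the sources at that level. There are two cases.

- If $c_{kj}=0$, then $tu_k^2\ge\max(C_1L,t\alpha^2)$. The sum of (H.2) over levels is at most $C\alpha^{c_1C_1/2}\sum_te^{-c_1t\alpha^2/2}\le C\alpha^{c_1C_1/2}L=O(\alpha)$.
- If $c_{kj}\ge1$, the levels $t\ge t_k$ contribute $O(t_k^{-c_{kj}/2})=O(\alpha)$. At a level $t<t_k$, the number $x=tu_k^2$ is positive and satisfies $x\ge C_1\log(1+xt_k/t)$. For $C_1\ge2$ this forces $x\ge1$, and hence $x\ge C_1\log(t_k/t)$. Then (H.2) is at most $C\alpha(t/t_k)^{c_1C_1-d/2}$, whose sum is $O(\alpha)$.

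**Run-length.** Under $\mathrm H_j$, we have $u_k=0$ if $c_{jk}=0$. Otherwise $u_k$ has density at most $Cu^{c_{jk}-1}$ on $(0,1]$.

If $c_{kj}\ge1$, integration bounds $\mathsf E[n_k\mid \mathrm H_j]$ by a constant times $t_k$, $\sqrt{t_k}$, $L^2$ or $L$, according as $c_{jk}$ is $0$, $1$, $2$ or at least $3$. For $c_{jk}\le c_{kj}$, this is $f_{jk}(\alpha)$. Otherwise it is either $L$, or $L^2$ with $c_-=1$. Both are $O(f_{jk}(\alpha))$.

If $c_{kj}=0$, the term $n_k$ and the states that are exceptional because of $k$ cost at most a constant times

$$
1/\beta+L\,\mathsf E\big[\max(u_k,\alpha)^{-2}\mid \mathrm H_j\big].
$$

The second term is $O(L/\alpha)$ for $c_+=1$ and $O(L^2)$ for $c_+\ge2$. In both cases it is $O(\alpha^{-2/c_+})$.

The plan therefore has errors $O(\alpha)$ and $O(\beta)$, and $\mathsf E[n]\le C(1/\beta+\max_{j\ne k}f_{jk}(\alpha))$. ∎
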